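# THE EXACT EXPONENT RELATING EMPIRICAL BAYES REGRET TO DENSITY ERROR IN EXPONENTIAL FAMILIES

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $z\sim f_\theta$ come from a continuous natural exponential family, let $\theta$ have an unknown prior, and suppose the marginal density of $z$ has been estimated with $L^2$ error $d$. Muralidharan (2012) bounded the regret of a tempered empirical Bayes rule in terms of $d$. For chi-squared data with priors on a compact interval, that bound is $O(d^{2/5})$.

We find the best possible power of $d$ in every family whose carrier has regular tails. For any prior and any density estimate, a projection rule has regret at most $d^{\gamma-o(1)}$, plus a term for the part of the prior outside a chosen interval. No rule achieves a larger exponent, even for priors on that interval. The exponent is given by elliptic integrals and depends only on the interval and the natural parameter space. It equals 2 if that space is the whole line, and otherwise lies strictly between 1 and 2. The same exponent holds for every $L^r$ error, and it governs the minimax regret under Huber contamination.

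For chi-squared data we also treat priors with polynomial tails of index $\beta>2$, where the exact exponent is $(2\beta-4)/(2\beta-1)$.

*Key words and phrases:* Blaschke product, chi-squared estimation, contamination, empirical Bayes, exponential family, regret bound.

## 1. Introduction

Consider independent pairs $(\theta_i,z_i)$ in which $\theta_i$ is drawn from a prior $G$ and, given $\theta_i=\theta$, the observation $z_i$ has Lebesgue density
$$f_\theta(z)=\exp(\theta z-\psi(\theta))f_0(z).$$
The marginal density is $f_G=f_0m_G$, where $m_G(z)=\int e^{\theta z-\psi(\theta)}dG(\theta)$. Under squared error loss the Bayes rule is
$$t_G(z)=E_G(\theta|z)=\frac{m_G'(z)}{m_G(z)}.\tag{1.1}$$
Since $t_G$ is determined by $f_G$, an empirical Bayes (EB) rule can be built from a density estimate $\hat f$. We ask how small its regret can be made when all we know about $\hat f$ is the size of its error.

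Zhang (1997) and Jiang and Zhang (2009) studied the normal case using a *tempered* rule, in which the estimated density is kept above a level $\rho$. Muralidharan (2012, Theorem 1) extended this approach to continuous exponential families. That theorem bounds the regret in terms of $d=\|\hat f-f_G\|_2$ and a tempering term, assuming that the Fourier transforms of $\hat f$ and $f_G$ decay. Zhao and Sugasawa (2026) give a tempered bound for normal data with unknown variances.

Sharp results are available for the normal family with compactly supported priors. Chen and Wu (2026) found the exact relation between regret and Hellinger distance. Jung and Gao (2026) showed that Hellinger distance is at most the power $1-o(1)$ of total variation, so that an $L^1$ error $d$ gives regret $d^{2-o(1)}$. We know of no earlier determination of the exponent for other continuous families.

In this paper we determine it for all families satisfying a mild tail condition. The normal exponent 2 holds exactly when the natural parameter space is $\mathbb R$. In all other cases, including the gamma, inverse Gaussian and hyperbolic secant families, the exponent is an explicit number in $(1,2)$. Our upper bound has the same form as Muralidharan's, a density error term plus a tail term, but it requires no smoothness of $\hat f$ or $f_0$.

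We then turn to the simultaneous chi-squared problem, and find the exact exponents for both classes of priors considered in Muralidharan's corollaries. Proofs are in the Appendix.

## 2. The Projection Rule and Its Regret

### 2.1. Setup and the estimator

We treat $\hat f$ as fixed and evaluate rules on a new pair $(\theta,z)$. Priors have finite second moment. With $\mathcal R(t,G)=E_G(t(z)-\theta)^2$, the regret of $t$ is
$$\Delta(t,G)=\mathcal R(t,G)-\mathcal R(t_G,G)=\int(t-t_G)^2f_G\,dz.$$

Let $(\theta_-,\theta_+)$ be the interior of the natural parameter space. Fix $I=[a,b]$ with $\theta_-<a<b<\theta_+$, and let $\mathcal P(I)$ be the set of priors on $I$.

Call the right tail of $f_0$ *regular* if either $f_0(z)=0$ for all large $z$, or
$$\log f_0(z)=-W(z)+o(z)\qquad(z\to\infty)\tag{2.1}$$
for a convex function $W:[0,\infty)\to\mathbb R$. Regularity of the left tail is defined by reflection. Under (2.1), $W(z)/z$ has a limit, which must be $\theta_+$. So for finite $\theta_+$ the condition says only that $z^{-1}\log f_0(z)\to-\theta_+$. Both tails are regular for all the families named above, for every log-concave carrier, and for every carrier with bounded support.

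The norm
$$\|h\|_*=\sup_y\int_y^{y+1}|h|\,dz$$
satisfies $\|h\|_*\le\|h\|_r$ for all $1\le r\le\infty$. Our estimator is
$$\hat t_I=t_{\hat G},\qquad \hat G\in\mathop{\rm arg\,min}_{H\in\mathcal P(I)}\|f_H-\hat f\|_*.\tag{2.2}$$
This is a convex problem, and a minimizer exists by weak compactness and Scheffé's lemma. The interval $I$ takes the place of the tempering level $\rho$. Minimum distance estimation of a prior is an old idea; see Deely and Kruse (1968).

### 2.2. The exact exponent

For $0<p<q<\ell\le\infty$, put $\phi(w)=\sin(\pi w/2\ell)$ if $\ell<\infty$ and $\phi(w)=w$ if $\ell=\infty$. Let $\xi=\phi^2$. For $u,x\in[0,p]$ define
$$V_x(u)=\int_u^p\frac{\xi(v)-\xi(x)}{\sqrt{(\xi(p)-\xi(v))(\xi(q)-\xi(v))}}\,dv,\qquad
\Gamma(p,q,\ell)=\min_{0\le x\le p}\frac{q+2V_x(x)}{q+V_x(0)}.\tag{2.3}$$
The integrand is at least $-1$, so the denominator is positive. We have $2V_x(x)>V_x(0)$ for every $x$, and the ratio at $x=0$ is below 2. Hence $1<\Gamma<2$. Rescaling $v$ and $x$ by $p$ and using dominated convergence shows that $\Gamma$ is continuous in its finite arguments.

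Now set $\gamma=\min(\gamma_+,\gamma_-)$, where
$$\gamma_+=\Gamma(\theta_+-b,\ \theta_+-a,\ \theta_+-\theta_-),\qquad
\gamma_-=\Gamma(a-\theta_-,\ b-\theta_-,\ \theta_+-\theta_-),$$
with the convention that $\gamma_\pm=2$ when $\theta_\pm$ is infinite.

**Theorem 1.** *Suppose both tails of $f_0$ are regular, and let $1\le\gamma'<\gamma$. There is a constant $C$, depending only on the family, $I$ and $\gamma'$, such that for every prior $G$, every measurable $\hat f$ and every $1\le r\le\infty$,*
$$\Delta(\hat t_I,G)\le C\,\|\hat f-f_G\|_r^{\gamma'}+C\int_{\theta\notin I}(1+\theta^2)\,dG(\theta).$$

The exponent cannot be raised by choosing another rule. For a class $\mathcal G$ of priors, define
$$\mathcal M_r(d,\mathcal G)=\sup_{\hat f}\ \inf_t\ \sup\{\Delta(t,G):G\in\mathcal G,\ \|\hat f-f_G\|_r\le d\}.$$
This is the smallest regret that can be guaranteed from an estimate with error $d$.

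**Theorem 2.** *Suppose both tails of $f_0$ are regular, and that $f_\theta\in L^r$ for all $\theta\in(\theta_-,\theta_+)$. Then*
$$\mathcal M_r(d,\mathcal P(I))=d^{\gamma+o(1)}\qquad(d\to0).$$
*The lower bound holds even if $\hat f$ is required to equal $f_H$ for some $H\in\mathcal P(I)$.*

The last statement shows that the loss from 2 to $\gamma$ is not caused by roughness of $\hat f$. The least favorable priors are a point mass at one end of $I$, perturbed by about $\log(1/d)$ small atoms. The effects of these atoms on the density nearly cancel, but they still move the posterior mean at a distance of order $\log(1/d)$ from the origin.

The exponent also has a meaning that does not refer to a density estimate. Suppose $z_1,\dots,z_N$ are drawn from $(1-\alpha)f_G\,dz+\alpha Q$, where $Q$ is an arbitrary distribution, while regret is still measured on a clean pair.

**Corollary 1.** *Suppose both tails of $f_0$ are regular. As $\alpha\to0$, uniformly in $N\ge\alpha^{-2}$,*
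$$\inf_{\hat t}\ \sup_{G\in\mathcal P(I),\,Q}E\,\Delta(\hat t,G)=\alpha^{\gamma+o(1)},$$
*where the infimum is over all rules computed from $z_1,\dots,z_N$.*

The upper bound in the normal case is due to Jung and Gao (2026). Corollary 1 shows that a finite endpoint of the natural parameter space makes contamination more costly by a power of $\alpha$.

### 2.3. Aside: What tempering can achieve

For absolutely continuous $f_0$, the tempered rule is $\hat t_\rho=-f_0'/f_0+\hat f'/(\hat f\vee\rho)$. Its regret bound can be sharpened with no tail condition. In Muralidharan's notation, suppose $|f_G'|\le A(\rho)(f_G\vee\rho)$, and let $T(\rho,f_G)^2=\int(1-f_G/\rho)_+^2(f_G'/f_G)^2f_G\,dz$.

**Proposition 1.** *Suppose $\hat f-f_G$ is absolutely continuous, and that $d=\|\hat f-f_G\|_2$ and $d_1=\|\hat f'-f_G'\|_2$ are finite. Then*
$$\Delta(\hat t_\rho,G)^{1/2}\le\frac1\rho\min\left\{\|f_G\|_\infty,\ \rho+\sqrt{dd_1}\right\}^{1/2}(d_1+A(\rho)d)+T(\rho,f_G).$$

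Theorem 1 of Muralidharan (2012) has $\|f_G\|_\infty$ in place of the minimum, and a Fourier bound in place of $d_1$. However, no analysis of $\hat t_\rho$ can give the exponent $\gamma$ in general. We show at the end of Section 3.1 that its exponent for chi-squared data is at most 1.

## 3. Application: Chi-Squared Data

### 3.1. Bounded priors

In this section $z$ is $\chi^2_k/\theta$, so that
$$f_\theta(z)=\theta^{k/2}e^{-\theta z/2}f_0(z),\qquad f_0(z)=C_kz^{k/2-1}\quad(z>0).$$
The natural parameter is $-\theta/2$, and its space is $(-\infty,0)$. We take $k>1$, so that $\|f_\theta\|_2$ is a finite multiple of $\theta^{1/2}$.

**Corollary 2.** *Let $0<M_1<M_2<\infty$. Let $\mathbf K$ and $Z$ be the complete elliptic integral of the first kind and the Jacobi zeta function, both with modulus $M_1/M_2$. Let $u\in(0,\mathbf K)$ solve $Z(u)+u/\mathbf K=1/2$. Then*
$$\mathcal M_2(d,\mathcal P([M_1,M_2]))=d^{\gamma+o(1)},\qquad \gamma=1+2Z(u),$$
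*and the rule (2.2) attains this rate.*

For $M_1/M_2=0.5$, $0.9$ and $0.99$, $\gamma$ is approximately $1.13$, $1.48$ and $1.67$. It tends to 1 as $M_1/M_2\to0$ and to 2 as $M_1/M_2\to1$. Corollary 2 of Muralidharan (2012) gives the exponent $2/5$ for these priors, assuming $k\ge5$ and a smooth $\hat f$.

To see why tempering falls short, let $G$ be a point mass at $\theta$. Let $\chi$ be smooth, compactly supported and equal to 1 on $[0,1]$, and put $\hat f(z)=f_G(z)(1-\chi(z-y))$. As $y\to\infty$, $d\asymp f_G(y)$. On $(y,y+1)$ we have $\hat f'=0$, so the tempered estimate of $\theta$ is $(k-2)/z$, while $t_G=\theta$. The regret is therefore at least a constant times $d$, for every $\rho>0$.

### 3.2. Priors with polynomial tails

Corollary 1 of Muralidharan (2012) concerns priors with a polynomial upper tail, of index greater than 2. Such priors may approach the boundary $\theta=0$. Fix $A>0$, and let $\mathcal T_\beta$ be the class of priors on $(0,\infty)$ with $G(\theta>y)\le Ay^{-\beta}$ for all $y\ge1$.

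**Theorem 3.** *For all $k>1$ and $\beta>2$,*
$$\mathcal M_2(d,\mathcal T_\beta)=d^{(2\beta-4)/(2\beta-1)+o(1)}\qquad(d\to0).$$

The exponent does not depend on the degrees of freedom. It is attained by fitting a mixture on $(0,\Lambda]$, with $\Lambda=d^{-2/(2\beta-1)}$, and capping its Bayes rule at a multiple of $\log(1/d)/z$.

## 4. Conclusion

We have found the exact power at which error in the marginal density turns into regret. Given regular tails, the power depends on the family only through its natural parameter space, and a single projection rule attains it for every $L^r$ norm.

Several questions are left open. We have not determined the $d^{o(1)}$ factors, and our rules use knowledge of the class of priors. Theorem 2 concerns what can be deduced from a norm bound, so it does not limit estimators whose errors are known to be smaller in the tails, as with clean data and a Hellinger guarantee. For the same reason, Corollary 1 does not settle the joint effect of sampling and contamination when $N<\alpha^{-2}$.

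## Appendix: Proofs

The letters $C$ and $c$ denote positive constants that may change from line to line.

### A.1. A potential and its discretization

Fix $0<p<q<\ell\le\infty$. Let $J=[p,q]$ and $\Sigma=\{w\in\mathbb C:0<\Re w<\ell\}$. For $\lambda\in J$ put
$$B_\lambda(w)=\frac{\phi(w-\lambda)}{\phi(w+\lambda)},\qquad K(w,\lambda)=-\log|B_\lambda(w)|.$$
The function $B_\lambda$ is holomorphic on $\bar\Sigma$, has modulus 1 on $\partial\Sigma$, and vanishes in $\bar\Sigma$ only at $\lambda$. Its modulus tends to 1 at infinity, so $K\ge0$ is the Green function of $\Sigma$.

We use two monotonicity properties. First, $K(u+iy,\lambda)$ decreases in $|y|$, because $|\phi(u+iy)|^2=\phi(u)^2+|\phi(iy)|^2$. Second, for $u\in J$, $K(u,\lambda)$ decreases as $\lambda$ moves away from $u$ on either side. This is clear for $\ell=\infty$. For finite $\ell$ it follows from $B_\lambda(u)=(\tan u'-\tan\lambda')/(\tan u'+\tan\lambda')$, where $u'=\pi u/2\ell$ and $\lambda'=\pi\lambda/2\ell$.

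For $x\in[0,p]$, define a positive measure on $J$ and its potential by
$$d\sigma_x(\lambda)=\frac{\xi(\lambda)-\xi(x)}{\pi\sqrt{(\xi(\lambda)-\xi(p))(\xi(q)-\xi(\lambda))}}\,d\lambda,\qquad U_x(w)=\int K(w,\lambda)\,d\sigma_x(\lambda).$$
Uniformly in $x$, the mass $\sigma_x(J)$ is bounded above and below, the density is at most $C\{(\lambda-p)(q-\lambda)\}^{-1/2}$, and $U_x$ is bounded. Also $U_x$ is continuous and tends to 0 at $\partial\Sigma$ and at infinity.

**Lemma 1.** *We have $U_x(\lambda)=V_x(0)+\lambda$ on $J$, and $U_x(u)=V_x(0)+u-V_x(u)$ on $[0,p]$.*

*Proof.* The function $\xi$ maps $\Sigma$ conformally onto the plane slit along $(-\infty,0]$, and also along $[1,\infty)$ if $\ell<\infty$. Let $R$ be the branch of $\{(\xi(p)-\xi)(\xi(q)-\xi)\}^{1/2}$ on $\bar\Sigma\setminus J$ that is positive on $[0,p)$. Then $R=-\xi+O(1)$ at infinity. Extend $V_x$ by
$$V_x(w)=\Re\int_w^p\frac{\xi(v)-\xi(x)}{R(v)}\,dv.$$
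On the upper and lower sides of $J$, $R=\mp i|R|$. So $V_x$ is single valued, continuous, zero on $J$ and harmonic elsewhere. Its normal derivative away from $J$ is $(\xi(\lambda)-\xi(x))/|R(\lambda)|$ on each side. Its distributional Laplacian is therefore $2\pi\sigma_x$, and $V_x+U_x$ is harmonic in $\Sigma$.

The integrand is $-1+O(1/|\xi|)$ at infinity, so $V_x(w)-\Re w-V_x(0)$ is bounded. The integrand is real on each boundary line, so this difference is constant on each line. It is zero on $\Re w=0$. If $\ell<\infty$, integrating across the strip at a height tending to infinity shows that it is also zero on $\Re w=\ell$. Thus $V_x+U_x-\Re w-V_x(0)$ is a bounded harmonic function with zero boundary values, and it vanishes. ∎

We next replace $\sigma_x$ by point masses, a standard device in rational approximation (see Saff and Totik (1997)). Related power laws for analytic continuation appear in Grabovsky and Hovsepyan (2018) and Brown and Grabovsky (2024).

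**Lemma 2.** *Fix $x_1\in(0,p)$. For $x\in[0,x_1]$ and $s\ge2$ there are points $\lambda_0<\dots<\lambda_n$ in $J$, with $n\le Cs$, such that $B=\prod_iB_{\lambda_i}$ has the following properties. The constants do not depend on $x$, $s$ or $u$.*

*(a) $|B(\lambda)|\le s^Ce^{-sU_x(\lambda)}$ on $J$, and $|B'(\lambda_i)|\ge ce^{-sU_x(\lambda_i)}$ for each $i$.*

*(b) $\big|\log|B(w)|+sU_x(w)\big|\le C_\eta$ for $w\in\bar\Sigma$ at distance at least $\eta$ from $J$.*

*(c) For $u\in[0,x_1]$, let $\mathcal C_u$ be the boundary of the rectangle $u\le\Re w\le\ell\wedge(q+s)$, $|\Im w|\le s$. Then $1/|B|\le Ce^{sU_x(u)}$ on $\mathcal C_u$.*

*Proof.* Let $n=\lceil s\sigma_x(J)\rceil$ and $s'=n/\sigma_x(J)$. Cut $J$ into cells $J_i=[\lambda_{i-1},\lambda_i]$ of $\sigma_x$-mass $1/s'$. Since $s'=s+O(1)$ and $U_x$ is bounded, we may work with $s'U_x$.

(a) Let $\lambda\in J_j$. For $i\ne j$, monotonicity bounds $s'\int_{J_i}K(\lambda,\cdot)\,d\sigma_x$ by the value of $K(\lambda,\cdot)$ at the endpoint of $J_i$ nearer to $\lambda$. These endpoints are distinct. The cell $J_j$ contributes $O(\log s)$: points farther than $s^{-4}$ from $\lambda$ have $K\le C\log s$, and by the density bound the others contribute $O(s\cdot s^{-2}\log s)$. Hence $s'U_x(\lambda)\le-\log|B(\lambda)|+C\log s$.

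For the derivative, let $i\neq j$. Then $K(\lambda_j,\lambda_i)$ is at most $s'$ times the integral of $K(\lambda_j,\cdot)$ over the cell that adjoins $\lambda_i$ on the side of $\lambda_j$. These cells are distinct, so $\sum_{i\ne j}K(\lambda_j,\lambda_i)\le s'U_x(\lambda_j)$. Finally, $|B_{\lambda_j}'(\lambda_j)|\ge c$.

(b) For such $w$, both $K(w,\lambda)$ and $\partial_\lambda K(w,\lambda)$ are uniformly bounded. The sum $\sum_{i\ge1}K(w,\lambda_i)$ differs from $s'U_x(w)$ by at most the total variation of $K(w,\cdot)$ on $J$, and the term $i=0$ is bounded.

(c) The contour stays a fixed distance from $J$. On its left side $U_x\le U_x(u)$, by monotonicity. On the other three sides the formula for $K$ gives $U_x\le C/s$. Now apply (b). ∎

### A.2. Two inequalities for Laplace transforms

The first inequality handles a tail with a finite endpoint.

**Lemma 3.** *Let $\mu$ be a probability measure on $J$, and let $\nu$ be a signed measure with $|\nu|\le\mu$. Put*
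$$h(z)=\int e^{-\lambda z}d\nu,\qquad F(z)=\int e^{-\lambda z}d\mu,\qquad S(w)=\int\frac{d\nu(\lambda)}{\lambda-w}.$$
*Suppose $|S|\le e^{-L}$ on $\partial\Sigma$, where $L>0$. For each $\gamma'<\Gamma(p,q,\ell)$ there is a constant $C=C(p,q,\ell,\gamma')$ such that*
$$\frac{h(z)^2+h'(z)^2}{F(z)}\le(z+L)^Ce^{-\gamma'L}\qquad(z\ge2).\tag{A.1}$$

*Proof.* The function $x\mapsto V_x(0)$ is continuous and decreasing, with $V_0(0)>0>V_p(0)$. Also $q/(q+V_p(0))\ge\Gamma$. So we can choose $x_1<p$ with $V_{x_1}(0)<0$ and $q/(q+V_{x_1}(0))\ge\gamma'$.

Take $x\in[0,x_1]$ and $s\ge2$, and let $B$ be as in Lemma 2. The function
$$B(w)S(w)-\int\frac{B(\lambda)}{\lambda-w}\,d\nu(\lambda)=\int\frac{B(w)-B(\lambda)}{\lambda-w}\,d\nu(\lambda)$$
is holomorphic on $\bar\Sigma$ and vanishes at infinity. By the maximum principle its modulus is at most $e^{-L}+C\int|B|\,d\mu$. A bound of the same form therefore holds for $|BS|$ on $\mathcal C_x$. Lemmas 1 and 2(a) give $\int|B|\,d\mu\le s^CF(s)e^{-sV_x(0)}$.

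Cauchy's formula gives $h(z)=-(2\pi i)^{-1}\oint_{\mathcal C_x}e^{-wz}S(w)\,dw$. The contour has length $O(s)$, and on it $\Re w\ge x$ and $|w|=O(s)$. By Lemma 2(c),
$$|h(z)|+|h'(z)|\le s^C\left\{e^{-L}+F(s)e^{-sV_x(0)}\right\}e^{sU_x(x)-xz}.\tag{A.2}$$

Fix $z\ge2$. Write $F(z)=e^{-\kappa z}$, so that $p\le\kappa\le q$, and define $v$ by $L=z(\kappa+v)$. There are three cases.

*Case 1: $V_{x_1}(0)\le v\le V_0(0)$.* Choose $x$ with $V_x(0)=v$, and take $s=z$. Both terms in braces equal $e^{-L}$, and $U_x(x)-x=v-V_x(x)$. So the left side of (A.1) is at most $z^Ce^{-z(\kappa+2V_x(x))}$. Moreover,
$$z(\kappa+2V_x(x))=L\,\frac{\kappa+2V_x(x)}{\kappa+V_x(0)}\ge L\,\frac{q+2V_x(x)}{q+V_x(0)}\ge\Gamma L,$$
because $2V_x(x)>V_x(0)$ and $\kappa+V_x(0)>0$.

*Case 2: $v>V_0(0)$.* Take $x=0$ and $s=2+L/p$. Then $F(s)\le e^{-L}$ and $U_0(0)=0$, so the left side of (A.1) is at most $s^Ce^{-(2L-\kappa z)}$. Here
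$$2L-\kappa z=L\left(2-\frac{\kappa}{\kappa+v}\right)\ge L\,\frac{q+2V_0(0)}{q+V_0(0)}\ge\Gamma L.$$

*Case 3: $v<V_{x_1}(0)$.* Since $|h|+|h'|\le CF$, the left side of (A.1) is at most $Ce^{-\kappa z}$. As $v<0$,
$$\kappa z=\frac{L\kappa}{\kappa+v}\ge\frac{Lq}{q+V_{x_1}(0)}\ge\gamma'L.\qquad∎$$

The second inequality handles bounded regions and light tails. Like the normal-case arguments of Jung and Gao (2026) and Chen and Wu (2026), it approximates by a polynomial of degree much smaller than $\log(1/d)$.

**Lemma 4.** *Fix $M\ge1$, $c_0\in(0,1]$ and $\epsilon>0$. There is an $\eta>0$ such that the following holds for all large $L$. Let $g(z)=\int e^{\theta z}d\nu(\theta)$, where $\nu$ is a signed measure on $[-M,M]$ of total variation at most $M$. If $1\le y\le\eta L$, and $E\subset[-y,y]$ has measure at least $c_0y$, then*
$$\sup_{[-y,y]}(|g|+|g'|)\le e^{\epsilon L}\left(\int_E|g|\,dz+e^{-L}\right).$$

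*Proof.* Choose $\epsilon_1>0$ with $\epsilon_1\log(16/c_0)<\epsilon$. Let $P$ be the Taylor polynomial of $g$ at 0 of degree $n=\lceil\epsilon_1L\rceil$. If $\eta$ is small, then on $[-y,y]$,
$$|g-P|+|g'-P'|\le2M^2e^{My}(eMy/n)^n\le e^{-2L}.$$
On a subset $E'\subset E$ of at least half the measure of $E$, we have $|P|\le2c_0^{-1}\int_E|g|+2e^{-2L}$. The inequalities of Remez and Markov (Borwein and Erdélyi (1995, Chapter 5)) state that
$$\sup_{[-y,y]}|P|\le\left(\frac{8y}{|E'|}\right)^n\sup_{E'}|P|,\qquad \sup_{[-y,y]}|P'|\le\frac{n^2}{y}\sup_{[-y,y]}|P|.$$
Since $8y/|E'|\le16/c_0$, the claim follows. ∎

### A.3. Proof of Theorem 1

We first show that
$$\Delta(t_H,G)\le C\|f_G-f_H\|_*^{\gamma'}\qquad\text{for all }G,H\in\mathcal P(I).\tag{A.3}$$
The left side is at most $(b-a)^2$, so we may assume $\|f_G-f_H\|_*\le d=e^{-L}$ with $L$ large. All estimates below are uniform in $G$ and $H$.

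Put $g=m_G-m_H$ and $m=m_G+m_H$. From (1.1),
$$t_G-t_H=\frac{g'-t_Hg}{m_G}=\frac{g'-t_Gg}{m_H}.$$
Using the larger denominator gives a reduction like Lemma 8 of Chen and Wu (2026):
$$\Delta(t_H,G)\le C\int D\,dz,\qquad D=f_0\,\frac{g^2+g'^2}{m}\le C(f_G+f_H).$$
Fix a small $\epsilon>0$.

*Bounded regions.* There is a bounded set $E$ of positive measure on which $f_0\ge c$, and $\int_E|g|\le Cd$. For any fixed $z_0$, Lemma 4 gives
$$\sup_{|z|\le z_0}(|g|+|g'|)\le Cd^{1-\epsilon}.\tag{A.4}$$
Hence $\int_{|z|\le z_0}D\le Cd^{2-2\epsilon}$. By reflection it remains to treat the right tail, under (2.1).

*The case $\theta_+=\infty$.* Here $W(z)/z\to\infty$. For large $z$ and $u\in[z/4,z/2]$, convexity gives $W(u)\le W(z)/2+|W(0)|$. So there is a $z_0\geq 1$ such that, for $z\ge z_0$ and these $u$,
$$f_0(z)\le1,\qquad f_0(z)^{1/2}\le e^zf_0(u).$$
Apply Lemma 4 with $y=z$ and $E=[z/4,z/2]$. For $z_0\le z\le\eta L$,
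$$f_0(z)^{1/2}(|g(z)|+|g'(z)|)\le e^{\epsilon L}\left(e^z\int_Ef_0|g|+d\right)\le Ce^{2z}d^{1-\epsilon}.$$
Also $m(z)\ge ce^{-|a|z}$. After decreasing $\eta$, we get $\int_{z_0}^{\eta L}D\le Cd^{2-3\epsilon}$. Since $E_\theta e^{2z/\eta}$ is bounded over $\theta\in I$, Chernoff's bound gives $\int_{\eta L}^\infty D\le Cd^2$.

*The case $\theta_+<\infty$.* Chernoff's bound gives a constant $C_1$, depending only on the family and $I$, with $\int_{C_1L}^\infty D\le Cd^2$.

Fix $\eta>0$. Change variables to $\lambda=\theta_++\eta-\theta$, and take
$$p=\theta_++\eta-b,\qquad q=\theta_++\eta-a,\qquad \ell=\theta_+-\theta_-+2\eta.$$
Let $\nu$ and $\mu$ be the images of $e^{-\psi}(G-H)/m(0)$ and $e^{-\psi}(G+H)/m(0)$. Note that $c\le m(0)\le C$. In the notation of Lemma 3,
$$g(z)=m(0)e^{(\theta_++\eta)z}h(z),\qquad m(z)=m(0)e^{(\theta_++\eta)z}F(z).$$
Choose $z_0\ge2$ so that $|\log f_0(z)+\theta_+z|\le\eta z/2$ for $z\ge z_0$. On $\Re w=0$ we have $S(w)=\int_0^\infty e^{wz}h(z)\,dz$. By (A.4),
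$$|S(w)|\le Cd^{1-\epsilon}+C\int_{z_0}^\infty e^{-\eta z/2}f_0|g|\,dz\le Cd^{1-\epsilon}.$$
If $\ell<\infty$, then on $\Re w=\ell$ we have $S(w)=-\int_{-\infty}^0e^{wz}h(z)\,dz$. Its modulus is at most $C\int_{-\infty}^0e^{-(\theta_--\eta)z}|g|\,dz$, and regularity of the left tail gives the same bound.

Lemma 3 now shows that, for $z_0\le z\le C_1L$,
$$D(z)\le Ce^{2\eta z}\,\frac{h^2+h'^2}{F}\le L^C\,d^{(1-\epsilon)(\Gamma(p,q,\ell)-\epsilon)-2C_1\eta}.$$
By continuity of $\Gamma$, the exponent tends to $\gamma_+$ as $\epsilon,\eta\to0$. This proves (A.3).

*General priors.* Write $G=(1-\omega)G_0+\omega G_1$, where $G_0\in\mathcal P(I)$ and $G_1(I)=0$. By (2.2),
$$\|f_{\hat G}-f_{G_0}\|_*\le2\|\hat f-f_{G_0}\|_*\le2\|\hat f-f_G\|_r+4\omega.$$
Since $\mathcal R(t_G,G)\ge(1-\omega)\mathcal R(t_{G_0},G_0)$,
$$\Delta(\hat t_I,G)\le\Delta(\hat t_I,G_0)+\omega\mathcal R(\hat t_I,G_1).$$
The rule $\hat t_I$ takes values in $I$, so the last term is at most $C\int_{I^c}(1+\theta^2)\,dG$. Apply (A.3) to the first term and use $\omega^{\gamma'}\le\omega$. ∎

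### A.4. Proof of Theorem 2

The upper bound is Theorem 1. For any rule $t$,
$$\max\{\Delta(t,G),\Delta(t,H)\}\ge\frac14\int(t_G-t_H)^2(f_G\wedge f_H)\,dz.\tag{A.5}$$
Taking $\hat f=f_H$, it suffices to find $G,H\in\mathcal P(I)$ with $\|f_G-f_H\|_r\le d$ for which this integral is at least $d^{\gamma+o(1)}$.

First put masses $(1/2,1/2)$ and $(1/2+cd,1/2-cd)$ on $\{a,b\}$. The posterior log odds differ by a constant of order $d$, so the integral is at least $cd^2$. This settles the case $\gamma=2$.

By reflection it remains to obtain $\gamma_+$ when $\theta_+<\infty$. Let $p=\theta_+-b$, $q=\theta_+-a$ and $\ell=\theta_+-\theta_-$. Fix $0<x<x_1<p$ and $0<\epsilon<\min(1,U_x(x))$. Let $s\to\infty$, and take $B$ from Lemma 2. Define
$$\nu=\sum_i\frac{\delta_{\lambda_i}}{B'(\lambda_i)},\qquad h(z)=\int e^{-\lambda z}d\nu=\frac1{2\pi i}\oint\frac{e^{-wz}}{B(w)}\,dw,$$
where the contour surrounds $J$ in $\bar\Sigma$. Lemmas 1 and 2(a) give
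$$\int e^{-\lambda s}\,d|\nu|\le s^Ce^{sV_x(0)}.\tag{A.6}$$

*Step 1: a global bound on $h$.* Fix a rectangular contour $\mathcal C\subset\Sigma$ that surrounds $J$ and $x$, and on which $U_x\le\epsilon$. Let its vertical sides be at $u_1,u_2\in(0,\ell)$. By Lemma 2(b),
$$|h(z)|\le Ce^{\epsilon s}(e^{-u_1z}+e^{-u_2z})\qquad(z\in\mathbb R).\tag{A.7}$$

*Step 2: a lower bound on $h$ near $s$.* By the residue theorem,
$$\int_0^\infty e^{xz}h(z)\,dz=\sum_i\frac1{B'(\lambda_i)(\lambda_i-x)}=-\frac1{B(x)}+\frac1{2\pi i}\oint_{\mathcal C}\frac{dw}{B(w)(w-x)}.$$
The last integral is $O(e^{\epsilon s})$. So by Lemma 2(b) the left side has modulus at least $ce^{sU_x(x)}$.

Lemma 2(c) gives $|h(z)|\le Cse^{sU_x(u)-uz}$ for $z\ge0$ and $u\in[0,x_1]$. By Lemma 1, $U_x$ is smooth near $x$ with $U_x'(x)=1$. Use $u=x+\zeta$ for $z>(1+\epsilon)s$, and $u=x-\zeta$ for $0\le z<(1-\epsilon)s$. These two ranges contribute at most
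$$Cs\zeta^{-1}\exp\{s(U_x(x)-\epsilon\zeta+O(\zeta^2))\}$$
to the integral, which is negligible for a small fixed $\zeta>0$. So there is a point $z_1$ with
$$|z_1-s|\le\epsilon s,\qquad |h(z_1)|\ge cs^{-1}e^{sU_x(x)-xz_1}.\tag{A.8}$$

*Step 3: the priors.* As in Jung and Gao (2026), we add a small signed perturbation to a point mass. Let
$$\delta=\exp\{-s(q+V_x(0)+(q+1)\epsilon)\}.$$
Let $\tilde\nu$ have mass $\delta e^{\psi(\theta_i)}/B'(\lambda_i)$ at $\theta_i=\theta_+-\lambda_i$. With $\tilde\nu^\pm$ its positive and negative parts, set
$$G=(1-\tilde\nu^+(I))\delta_a+\tilde\nu^+,\qquad H=(1-\tilde\nu^-(I))\delta_a+\tilde\nu^-.$$
For $0\le z\le(1+\epsilon)s$, (A.6) gives
$$\delta\int e^{(q-\lambda)z}d|\nu|\le\delta e^{q\epsilon s}\int e^{(q-\lambda)s}d|\nu|\le s^Ce^{-\epsilon s}.$$
Taking $z=0$ shows that $G$ and $H$ are probability measures for large $s$. Uniformly on this range of $z$, both $m_G$ and $m_H$ equal $(1+o(1))e^{az-\psi(a)}$, and therefore
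$$\log\frac{m_G(z)}{m_H(z)}=(1+o(1))\left\{\delta e^{\psi(a)+qz}h(z)-\tilde\nu(I)\right\}.\tag{A.9}$$

We have $\int f_\theta\,d\tilde\nu=\delta f_0e^{\theta_+z}h$. By (A.7), its modulus is at most $C\delta e^{\epsilon s}(f_{\theta_+-u_1}+f_{\theta_+-u_2})$. Integrating gives $|\tilde\nu(I)|\le C\delta e^{\epsilon s}$. Hence, for large $s$,
$$\|f_G-f_H\|_r\le C\delta e^{\epsilon s}\le e^{-s(q+V_x(0))}.\tag{A.10}$$

*Step 4: separation of the Bayes rules.* Fix $z_0\geq 0$ such that $f_0(z)\ge e^{-(\theta_++\epsilon)z}$ for $z\ge z_0$. At $z_0$, (A.9) is $O(\delta e^{\epsilon s})$. At $z_1$, (A.8) shows that its modulus is at least $c\delta s^{-1}e^{sU_x(x)+(q-x)z_1}$, which is of larger order. The derivative of the left side of (A.9) is $t_G-t_H$. Using Lemma 1, we obtain
$$\int_{z_0}^{z_1}|t_G-t_H|\,dz\ge e^{-s(V_x(x)+C_2\epsilon)}$$
for large $s$, where $C_2$ depends only on $q$. On $[z_0,z_1]$ we have $f_G\wedge f_H\ge ce^{-(q+\epsilon)z_1}$. By Cauchy–Schwarz, the right side of (A.5) is at least
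$$e^{-s(q+2V_x(x)+C_3\epsilon)},$$
where $C_3$ depends only on $q$.

Given $d$, take $s=\log(1/d)/(q+V_x(0))$, so that the bound in (A.10) equals $d$. Then
$$\limsup_{d\to0}\frac{\log\mathcal M_r(d,\mathcal P(I))}{\log d}\le\frac{q+2V_x(x)+C_3\epsilon}{q+V_x(0)}.$$
Let $\epsilon\to0$ and take the infimum over $x\in(0,p)$. By continuity in $x$, this infimum is $\gamma_+$. ∎

### A.5. Proof of Corollary 1

The lower bound uses the two-point argument of Chen, Gao and Ren (2018). Take $G,H$ from Section A.4, with $r=1$ and $d=\alpha$. The function $(1-\alpha)(f_G\vee f_H)$ has integral at most 1. Any probability density above it is an $\alpha$-contamination of both $f_G$ and $f_H$. Take expectations in (A.5) under this common sampling distribution.

For the upper bound, note that $\theta\mapsto f_\theta$ extends to a holomorphic $L^1$-valued map near $I$. Its Chebyshev series on $I$, truncated at degree $O(\log(1/\alpha))$, has error at most $\alpha$. So $\{f_H:H\in\mathcal P(I)\}$ lies within $\alpha$ of a bounded subset of a space of dimension $O(\log(1/\alpha))$. It therefore has an $O(\alpha)$-net $\{f_i\}$ of densities with log-cardinality $O(\log^2(1/\alpha))$.

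Let $P_N$ be the empirical distribution. The minimum distance estimate of Yatracos (1985) over this net satisfies the deterministic inequality
$$\|\hat f-f_G\|_1\le3\min_i\|f_i-f_G\|_1+4\max_E\left|P_N(E)-\int_Ef_G\right|,$$
where $E$ ranges over the sets $\{f_i>f_j\}$ (Devroye and Lugosi (2001, Theorem 6.3)). Contamination changes each probability by at most $\alpha$. Hoeffding's inequality and $N\ge\alpha^{-2}$ then give $E\|\hat f-f_G\|_1^2\le C\alpha^2\log^2(1/\alpha)$. Apply Theorem 1 and Jensen's inequality. ∎

### A.6. Proof of Proposition 1

Let $e=\hat f-f_G$. As in Muralidharan's Lemma 1,
$$\left|\frac{\hat f'}{\hat f\vee\rho}-\frac{f_G'}{f_G\vee\rho}\right|\le\frac{|e'|+A(\rho)|e|}{\hat f\vee\rho},$$
and the $L^2(f_G)$ distance from $f_G'/(f_G\vee\rho)$ to $f_G'/f_G$ is $T(\rho,f_G)$. Since $f_G\le(\hat f\vee\rho)+\|e\|_\infty$,
$$\frac{f_G}{(\hat f\vee\rho)^2}\le\frac{\min\{\|f_G\|_\infty,\ \rho+\|e\|_\infty\}}{\rho^2}.$$
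Finally, $\|e\|_\infty^2\le\int|ee'|\le dd_1$. The triangle inequality gives the result. ∎

### A.7. Proof of Corollary 2

We evaluate (2.3) with $\ell=\infty$ and $p/q=M_1/M_2$. Regard the numerator $N_1$ and the denominator $N_2$ as functions of $y=x^2$:
$$N_1=q+2\int_0^p\frac{(v^2-y)_+}{R(v)}\,dv,\qquad N_2=q+\int_0^p\frac{v^2-y}{R(v)}\,dv.$$
The first is convex and the second is affine. Substitute $v=p\,\mathrm{sn}\,w$ and $x=p\,\mathrm{sn}\,u$. Then $dv/R=dw/q$ and $v^2=q^2(1-\mathrm{dn}^2w)$, and the ratio of the slopes of $N_1$ and $N_2$ is $2(1-u/\mathbf K)$. Since $Z(u)=\int_0^u\mathrm{dn}^2-(u/\mathbf K)\int_0^{\mathbf K}\mathrm{dn}^2$, we get
$$N_1-2(1-u/\mathbf K)N_2=q\{2Z(u)+2u/\mathbf K-1\}.$$
The right side changes sign on $(0,\mathbf K)$. At a zero $u$, the line $2(1-u/\mathbf K)N_2$ is tangent to $N_1$. By convexity, $\min N_1/N_2=2(1-u/\mathbf K)=1+2Z(u)$. ∎

### A.8. Proof of Theorem 3

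Let $\Lambda=d^{-2/(2\beta-1)}$. Then $\Lambda^{1/2-\beta}=d$, and the claimed rate is $\Lambda^{2-\beta+o(1)}$.

*Lower bound.* Let $\omega=c\Lambda^{-\beta}$ and $0<\epsilon<1$, and put
$$G=(1-\omega)\delta_\epsilon+\omega\delta_\Lambda,\qquad H=(1-\omega)\delta_\epsilon+\omega\delta_{2\Lambda}.$$
For small $c$, both priors lie in $\mathcal T_\beta$ and $\|f_G-f_H\|_2\le d$. As $\epsilon\to0$, $f_\epsilon\to0$ pointwise, so $t_G\to\Lambda$ and $t_H\to2\Lambda$. By Fatou's lemma, the lower limit of the integral in (A.5) is at least $\omega\Lambda^2\int f_\Lambda\wedge f_{2\Lambda}=c\Lambda^{2-\beta}$.

*Upper bound.* Let $G_0$ be the restriction of $G$ to $(0,\Lambda]$. Then
$$\|f_G-f_{G_0}\|_2\le C\int_{\theta>\Lambda}\theta^{1/2}dG\le C_0d.$$
So we can choose, using only $\hat f$ and $d$, a nonzero measure $H$ on $(0,\Lambda]$ of mass at most 1 with $\|f_H-\hat f\|_2\le(C_0+1)d$. For any rule with $0\le t\le\Lambda$, splitting the risk as in Section A.3 gives
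$$\Delta(t,G)\le\int(t-t_{G_0})^2f_{G_0}\,dz+C\Lambda^{2-\beta}.$$
Rescale $\theta$ to $\theta/\Lambda$ and $z$ to $\Lambda z$. The integral is divided by $\Lambda^2$. The measures $G_0$ and $H$ now live on $(0,1]$, and $\|f_{G_0}-f_H\|_2\le d_0=C\Lambda^{-\beta}$. It suffices to make the rescaled integral at most $d_0^{1-o(1)}$.

Let $L=\log(1/d_0)$ and $\tau(z)=1\wedge(4L/z)$, and take $t=t_H\wedge\tau$. Then
$$\int(t-t_{G_0})^2f_{G_0}\le2\int(t_{G_0}-\tau)_+^2f_{G_0}+2\int|t-(t_{G_0}\wedge\tau)|f_{G_0}.\tag{A.11}$$
By Jensen's inequality, the first integral on the right is at most $P(\chi_k^2>4L)\le2^{k/2}d_0$.

For the second, write $m_H=f_H/f_0$ and $g=m_{G_0}-m_H$. In this parametrization $m_H\,(t_H\wedge\tau)=\min(-2m_H',\tau m_H)$, and likewise for $G_0$. These two minima differ by at most $2|g'|+\tau|g|$. Hence
$$m_{G_0}|t-(t_{G_0}\wedge\tau)|\le2|g'|+2\tau|g|.$$
We have $\int\tau f_0|g|\le\|\tau\|_2d_0\le CL^{1/2}d_0$. Lemma 4, with $y=1$ and $E=[1/2,1]$, gives $\int_0^1f_0|g'|\le d_0^{1-o(1)}$.

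For $y\ge1$, put $g_y(v)=y^{k/2}g(yv)$ on $[1,2]$. Then $\|g_y\|_2\le Cy^{1/2}d_0$. Each derivative of $g_y$ is bounded uniformly in $y$, $G_0$ and $H$, because $\sup_{u>0}u^{k/2+j}e^{-u/2}<\infty$ for every $j\geq0$. We use the interpolation inequality on $[1,2]$,
$$\|g_y'\|_2\le C_j\|g_y\|_2^{1-1/j}\big(\|g_y\|_2+\|g_y^{(j)}\|_2\big)^{1/j}\qquad(j\ge2).$$
This is in Nirenberg (1959); Adusumilli, Gu and Tao (2026) also use such inequalities to bound regret. It gives
$$\int_y^{2y}f_0|g'|\,dz\le Cy^{-1}\|g_y'\|_2\le C_jy^{-1/2}d_0^{1-1/j}.$$
Sum over $y=1,2,4,\dots$. Since $j$ is arbitrary, (A.11) is at most $d_0^{1-o(1)}$. ∎
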